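# Exponential Gains from Reusing Easy Tasks in Adaptive Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester on a crowdsourcing platform buys several noisy answers per task and wants the best accuracy for her budget. When tasks differ in difficulty, she can save by assigning them adaptively. Under the generalized Dawid-Skene model, Khetan and Oh found the saving to be a factor $\lambda/\lambda_{\min}$, obtained by moving budget from easy tasks to hard ones. In their analysis each worker answers a growing number of tasks. We ask how large the gain of adaptivity can be when a worker answers at most $r$ tasks.

We determine the optimal adaptive and non-adaptive budgets for a small target error, up to constant factors, for every crowd and every $r$. The largest ratio between the two, over all crowds, is of order
$$\frac1r\left(\frac{1+\lambda_{\max}}{1+\rho^2}\right)^{r},$$
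where $\lambda_{\max}$ and $\rho^2$ are the largest and the average easiness of a task. The gain can thus be exponential in $r$ for every finitely supported prior with more than one difficulty level. A two-round scheme attains it by spending most of its budget on easy tasks whose labels it already knows.

## 1 Introduction

Labels bought on a crowdsourcing platform are cheap and unreliable. A requester therefore sends each task to several workers and combines their answers. Workers are anonymous and transient: each takes one batch of tasks, is paid per answer, and leaves. The requester's only control is over the contents of the next batch.

The usual reason to choose batches adaptively is that tasks differ in difficulty. An easy task is settled after a few answers and can be withdrawn, which frees budget for the hard ones. Khetan and Oh [9] built an algorithm on this principle and quantified its gain.

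An answer also has a second use. It is evidence about the worker who gave it, and so it determines how much her other answers should count. All such evidence must come from her own batch, and easy tasks supply the most. When batches are long, any mix of tasks reveals her reliability. When they are short, withdrawing the easy tasks removes the best means of telling good workers from bad. We show that this effect can be far larger than the effect of reallocating the budget, and we determine how large it can be.

### 1.1 Model and problem formulation

**Task assignment and inference.** There are $m$ binary tasks. The $j$-th worker receives a batch $T_j\subseteq[m]$ with $|T_j|\le r$, where $r\ge2$, and returns $A_{ij}\in\{\pm1\}$ for each $i\in T_j$. An *adaptive* scheme chooses $T_j$, and when to stop, from the answers of earlier workers. A *non-adaptive* scheme chooses all batches in advance. Either may be randomized. The budget is $\Gamma=\mathbb E\sum_j|T_j|$.

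**Worker responses.** We use the generalized Dawid-Skene model [13, 9], with task parameters $q_i$ and worker parameters $p_j$ in $[0,1]$. Write $u_i=2q_i-1$ and $v_j=2p_j-1$. Given the parameters, the answers are independent and
$$\mathbb P[A_{ij}=\pm1]=\frac{1\pm u_iv_j}{2}.$$

**Prior distribution on workers.** The $v_j$ are i.i.d. from a distribution $\mathscr F$ on $[-1,1]$, called the *crowd*. Let $\mu=\mathbb E[v]$ and $\sigma^2=\mathbb E[v^2]$. We assume only that $\mu>0$. In the *spammer-hammer* crowd, $v=1$ with probability $\sigma^2$ and $v=0$ otherwise.

**Prior distribution on tasks.** The tasks are i.i.d., with $u_i=t_i\sqrt{\lambda_i}$. The true label $t_i$ is a uniform sign. The *level* $\lambda_i$ is independent of $t_i$, and larger levels are easier. It takes the value $x$ with probability $\delta_x>0$, for $x$ in a finite set $\Lambda\subset(0,1]$ with $|\Lambda|\ge2$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme levels, and set
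$$\rho^2=\mathbb E[\lambda_i],\qquad \lambda=\big(\mathbb E[1/\lambda_i]\big)^{-1},\qquad \delta_{\min}=\min_x\delta_x .$$
Schemes may depend on both priors. Section 5.2 shows that the adaptive scheme does not need to know $\mathscr F$.

**Visible quality of the crowd.** Suppose a worker gives answers $A_1,\dots,A_g$ on tasks with known labels and known levels $\mathbf x=(x_1,\dots,x_g)\in[0,1]^g$. Define
$$Q(\mathbf x)=\mathbb E\big[\,\mathbb E[v\mid A_1,\dots,A_g]^2\,\big].$$
This is the part of $\sigma^2$ that those tasks reveal. It is symmetric in its arguments, equals $\mu^2$ when $g=0$, and never exceeds $\sigma^2$. Writing $x^{[g]}$ for $g$ copies of $x$, let
$$Q^*=Q\big(\lambda_{\max}^{[r-1]}\big),\qquad \bar Q=\mathbb E\,Q(X_1,\dots,X_{r-1}),$$
where the $X_k$ are i.i.d. levels.

**Performance measure.** The error of the estimates $\hat t_i$ is $\frac1m\sum_i\mathbb P[\hat t_i\ne t_i]$. For each $m$, take the infimum of $\Gamma/m$ over adaptive schemes with error at most $\varepsilon$, and let $\ell^{\rm ad}_\varepsilon$ be its limit superior as $m\to\infty$. Define $\ell^{\rm na}_\varepsilon$ in the same way for non-adaptive schemes. The *gain of adaptivity* is $\ell^{\rm na}_\varepsilon/\ell^{\rm ad}_\varepsilon$.

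### 1.2 Related work

In the original Dawid-Skene model [3], every task has level one. Karger, Oh and Shah [7] showed that, for the worst crowd with a given $\sigma^2$ and long enough batches, adaptivity saves only a constant factor. They also gave a family of crowds on which a simple adaptive rule does better. Sharper results on inference for a given assignment appear in [4, 11]. In this model all tasks are equally good tests of a worker, so the choice studied here does not arise.

The closest work is that of Khetan and Oh [9]. Their budgets per task are of order $\log(1/\varepsilon)/(\lambda\sigma^2)$ with adaptivity and $\log(1/\varepsilon)/(\lambda_{\min}\sigma^2)$ without it. Their adaptive guarantee lets the batch size grow with $m$, and their lower bounds do not depend on it. Their non-adaptive guarantee contains a factor $1+1/((r-1)\rho^2\sigma^2)$, for which they give no matching lower bound.

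Testing workers on questions with known answers is standard practice. Ho, Jabbari and Vaughan [6] use a supplied set of such questions for adaptive assignment. Liu, Steyvers and Ihler [10] ask how many are needed in a Gaussian model. Abraham et al. [1] discuss producing them from the crowd's own answers. Our question is how much it is worth to *select* them adaptively from among the unlabelled tasks.

Two of our tools come from sequential testing. Bounding a budget by a change of measure and an allocation program goes back to Chernoff [2]; see also [5]. Guessing cheaply and then verifying the guess is the approach of Karnin [8].

### 1.3 Contributions

We characterize both budgets for every crowd and every batch size. For small $\varepsilon$, the adaptive budget per task is of order $H\log(1/\varepsilon)$, where $H$ is the value of a linear program built from $Q$. The non-adaptive budget is of order $\log(1/\varepsilon)/(\lambda_{\min}\bar Q)$.

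Our main result, Theorem 4.1, is that the largest gain over all crowds is of order $\chi^r/r$, where
$$\chi=\frac{1+\lambda_{\max}}{1+\rho^2}>1 .$$
The spammer-hammer crowd attains it. The proof that no crowd does better rests on a monotonicity property of posterior moments (Lemma 5.3).

We also find the budgets for the worst crowd with given $\mu$ and $\sigma^2$. They show that the extra factor in [9] is necessary for non-adaptive schemes, and that adaptivity replaces $\rho^2$ by $\lambda_{\max}$ in it.

### 1.4 Outline and notations

Sections 2 and 3 treat the adaptive and the non-adaptive scenario. Section 4 compares them, Section 5 contains the proofs, and Section 6 discusses limitations.

Throughout, $c$ and $C$ are positive constants that depend only on the task prior. In particular, they do not depend on the crowd, on $r$ or on $\varepsilon$. The symbol $\asymp$ denotes equality up to such constants.

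| notation | meaning |
|---|---|
| $r$ | largest allowed batch |
| $\mu,\ \sigma^2$ | first two moments of the crowd |
| $\lambda_{\min},\ \lambda,\ \rho^2,\ \lambda_{\max}$ | minimum, harmonic mean, mean and maximum of the levels |
| $Q^*,\ \bar Q$ | quality visible from $r-1$ easiest tasks, and from $r-1$ random tasks |
| $H$ | value of the program (1) |
| $\chi$ | $(1+\lambda_{\max})/(1+\rho^2)$ |
| $L_\varepsilon$ | $\frac14(1-\lambda_{\min})\log\big(\delta_{\min}/(4\varepsilon)\big)$ |

## 2 Main Results under the Adaptive Scenario

### 2.1 Fundamental limit under the adaptive scenario

The *type* of a batch is the multiset $B$ of the levels of its tasks, so $1\le|B|\le r$. Let $B(x)$ be the multiplicity of $x$ in $B$, and let $B-x$ be $B$ with one copy of $x$ removed. Define
$$H=\min_{n_B\ge0}\Big\{\sum_B|B|\,n_B\;:\;\sum_{B\ni x}n_B\,B(x)\,x\,Q(B-x)\ge\delta_x\ \text{ for all }x\in\Lambda\Big\}.\tag{1}$$
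Here $xQ(B-x)$ measures what one answer reveals about a task of level $x$ when the worker is judged by the rest of her batch.

The function $Q$ is monotone (Lemma 5.1), so $Q(B-x)\le Q^*$. Dividing each constraint by $x$ and summing gives
$$H\ \ge\ \frac1{\lambda Q^*}\ \ge\ \frac1{\lambda\sigma^2}.\tag{2}$$

**Theorem 2.1.** *For every crowd, every $m$ and every $\varepsilon<\delta_{\min}/4$, any adaptive scheme with error at most $\varepsilon$ satisfies*
$$\Gamma/m\ \ge\ H\,L_\varepsilon .$$

### 2.2 Upper bound on the achievable budget

Our scheme uses one estimator throughout. Suppose workers $j$ answer task $i$, and each is given a weight $w_j$, the posterior mean of $v_j$ computed from the rest of her batch. The *weighted vote* and its *strength* are
$$\tilde u_i=\frac1V\sum_jw_jA_{ij},\qquad V=\sum_j\mathbb E[w_j^2].$$

Let $U=\{\pm\sqrt x:x\in\Lambda\}$, and let $\Delta$ be the smallest gap in $U$. Set
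$$\eta=\frac{\delta_{\min}\lambda_{\min}}{16r},\qquad \zeta=\varepsilon\eta,\qquad V_0=\frac{16}{\Delta^2}\log\frac2\eta,\qquad L=|\Lambda|+16e\log\frac1\zeta .$$
Fix a basic optimal solution $(n_B)$ of (1). It has at most $|\Lambda|$ nonzero entries.

**Algorithm 1: Adaptive assignment with control tasks**

1. *Pool.* Give each of the first $\lceil m^{1/3}\rceil$ tasks, alone, to $\lceil m^{1/3}\rceil$ workers. Divide its average answer by $\mu$ and round to $U$. Choose $r-1$ pool tasks of estimated level $\lambda_{\max}$ as *controls*. The remaining steps apply to the tasks outside the pool.
2. *Pilot.* Give each task, together with the controls, to $\lceil V_0/Q^*\rceil$ workers. Round its weighted vote to a value $\hat u_i\in U$. Place the task in *class* $\hat u_i^2$.
3. *Verification.* Create $\lceil2Ln_Bm\rceil$ batches of each type $B$. For each $B$ and $x$, share the level-$x$ slots of these batches as evenly as possible among the tasks of class $x$, matching tasks to slots uniformly at random. Compute new weighted votes $\tilde u_i$. If $\tilde u_i/\hat u_i\ge1/2$, output $\hat t_i=\operatorname{sign}(\hat u_i)$.
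4. *Fallback.* Give each task still unlabelled, together with the controls, to $\lceil4\log(1/\zeta)/(\lambda_{\min}Q^*)\rceil$ workers. Output the sign of this last weighted vote.

The algorithm stops and guesses if there are too few controls, or if some class $x$ has size outside $[\delta_xm/2,\,2\delta_xm]$. A task drawn twice into one batch is asked once. Pool tasks keep their labels from step 1.

The pilot does not aim at the target accuracy. It only makes each task well enough known to help judge the workers who see it. Step 3 can then use the batch types that (1) prescribes.

**Theorem 2.2.** *For every crowd, every $r\ge2$ and every $\varepsilon\in(0,1/2)$,*
$$\ell^{\rm ad}_\varepsilon\ \le\ H\,\big(88\log(1/\varepsilon)+C\,r\log r\big).$$

If $\lambda_{\min}\le1/2$ and $\log(1/\varepsilon)\ge Cr\log r$, Theorems 2.1 and 2.2 agree up to an absolute constant.

## 3 The budget under the non-adaptive scenario

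A non-adaptive scheme can also build a pool and learn its parameters after the fact. Thus it too has tasks with known answers, at negligible cost. What it cannot do is place the easiest of them together in one batch.

### 3.1 Performance guarantee

**Theorem 3.1.** *For every crowd, every $r\ge2$ and every $\varepsilon\in(0,1/2)$,*
$$\ell^{\rm na}_\varepsilon\ \le\ \frac{12\log(1/\varepsilon)+C\,r\log r}{\lambda_{\min}\bar Q}.$$

### 3.2 Fundamental limit under the non-adaptive scenario

**Theorem 3.2.** *For every crowd, every $m$ and every $\varepsilon<\delta_{\min}/4$, any non-adaptive scheme with error at most $\varepsilon$ satisfies*
$$\Gamma/m\ \ge\ \frac{L_\varepsilon}{\lambda_{\min}\bar Q}.$$

The assignment graph is arbitrary here. It need not be regular or locally tree-like.

## 4 The gain of adaptivity

**Theorem 4.1.** *For every $r\ge2$ and every $\varepsilon\le(\delta_{\min}/4)^2$,*
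$$c\,\frac{\chi^r}{r}\ \le\ \sup_{\mathscr F}\ \frac{\ell^{\rm na}_\varepsilon}{\ell^{\rm ad}_\varepsilon}\ \le\ C\,\frac{\chi^r}{r}\Big(1+\frac{r\log r}{\log(1/\varepsilon)}\Big).$$
*A two-round scheme attains the lower bound on every spammer-hammer crowd with $\sigma^2\le2^{-r}$.*

So the exponential rate is exactly $\log\chi$ at every fixed small $\varepsilon$, and the order is exactly $\chi^r/r$ once $\varepsilon\le r^{-r}$.

The two-round scheme is simple. It finds $r-1$ of the easiest tasks, and then gives every later worker those tasks and one other. A fraction $1-1/r$ of its budget goes to questions whose answers it already knows.

As an example, let the levels be uniform on $\{1,1/4,1/16\}$, as in the simulations of [9]. Then $\lambda/\lambda_{\min}=16/7$, while $\chi=32/23$. For the spammer-hammer crowd with $r=\lfloor\log_2(1/\sigma^2)\rfloor$, the gain is at least $c\,(1/\sigma^2)^{0.47}$. It is unbounded as reliable workers become rare, although the task prior stays fixed.

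In the same regime, separating the hard tasks from the easy ones is exponentially worse than not adapting at all.

**Corollary 4.2.** *Take the spammer-hammer crowd with $\sigma^2\le2^{-r}$, and let $\varepsilon\le\min\{(\delta_{\min}/4)^2,\,r^{-r}\}$. Then*
$$\ell^{\rm ad}_\varepsilon\asymp\frac{r\,\log(1/\varepsilon)}{\sigma^4(1+\lambda_{\max})^r},\qquad \ell^{\rm na}_\varepsilon\asymp\frac{\log(1/\varepsilon)}{\sigma^4(1+\rho^2)^r}.$$
*Suppose a scheme is told all the levels and never puts a task of level $\lambda_{\min}$ in a batch with an easier task. To reach error $\varepsilon$ it needs*
$$\Gamma/m\ \ge\ c\,\frac{\log(1/\varepsilon)}{\sigma^4(1+\lambda_{\min})^r}.$$

The last scheme idealizes the final round of a method that withdraws easy tasks. The bound does not apply literally to the algorithm of [9], which carries some easy tasks into later rounds.

Finally, we consider the worst crowd with given $\mu$ and $\sigma^2$. Let $\kappa(s)=\min\{\sigma^2,\ \mu^2+\sigma^4s\}$.

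**Theorem 4.3.** *For every crowd,*
$$H\le\frac{12}{\lambda\,\kappa\big((r-1)\lambda_{\max}\big)},\qquad \frac1{\lambda_{\min}\bar Q}\le\frac{3}{\lambda_{\min}\,\kappa\big((r-1)\rho^2\big)}.$$
*For the crowd supported on $\{\pm\sigma\}$ with mean $\mu$, the reverse inequalities hold with $12$ and $3$ replaced by $1$.*

When $(r-1)\rho^2\sigma^2\ge1$, both values of $\kappa$ equal $\sigma^2$, and we recover the rates of [9] and the gain $\lambda/\lambda_{\min}$. When $(r-1)\lambda_{\max}\sigma^2\le1$ and $\mu^2\le(r-1)\rho^2\sigma^4$, the two worst-case budgets differ by the larger factor
$$\frac{\lambda}{\lambda_{\min}}\cdot\frac{\lambda_{\max}}{\rho^2}.$$

## 5 Proofs

In this section we write $y=\lambda_{\min}$. Note that $y<1$.

### 5.1 Proof of Theorem 2.1

We may assume $\Gamma<\infty$. Let $mN_B$ be the expected number of workers whose batch has true type $B$, so that $\Gamma/m=\sum_B|B|N_B$. We show that
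$$\sum_{B\ni x}N_B\,B(x)\,x\,Q(B-x)\ \ge\ \delta_xL_\varepsilon\qquad\text{for every }x\in\Lambda.\tag{3}$$
Then $(N_B/L_\varepsilon)$ is feasible for (1), which proves the theorem.

Let $P_{i,u}$ be the joint law, given $u_i=u$, of the other task parameters, the scheme's randomness and the transcript. Fix a sign $s$, and put $u=s\sqrt x$ and $u'=-s\sqrt y$. We apply the chain rule to $D(P_{i,u}\|P_{i,u'})$, one worker at a time.

A worker whose batch omits $i$ contributes nothing. If her batch contains $i$, her other answers have the same conditional law under both measures. Let $w$ be the posterior mean of her reliability given those answers and the parameters of their tasks. Her answer on $i$ then has mean $uw$ under one measure and $u'w$ under the other. Bounding relative entropy by the chi-squared divergence, her contribution is at most
$$\mathbb E\,\frac{(u-u')^2w^2}{1-yw^2}\ \le\ \frac{4x}{1-y}\,Q(B-x),$$
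where $B$ is the type of her batch under $P_{i,u}$.

Now draw $i\in[m]$ and $s$ uniformly and include them in the observation. Call the two resulting laws $P$ and $P'$. Averaging the last bound gives
$$D(P\|P')\ \le\ \frac{4}{(1-y)\,\delta_x}\sum_{B\ni x}N_B\,B(x)\,x\,Q(B-x).$$

Let $E=\{\hat t_i=s\}$. The error guarantee gives $P(E^c)\le\varepsilon/\delta_x$ and $P'(E)\le\varepsilon/\delta_y$. The Bretagnolle-Huber inequality [12, Lemma 2.6] states that
$$P(E^c)+P'(E)\ge\tfrac12e^{-D(P\|P')}.$$
Hence $D(P\|P')\ge\log(\delta_{\min}/(4\varepsilon))$, and (3) follows. ∎

For $x=y$, the two hypotheses give task $i$ the same level. So (3) holds for $x=y$ even if the scheme is told all the levels.

### 5.2 Proof of Theorem 2.2

We need two lemmas. The first is proved in Section 5.3.

**Lemma 5.1.** *The function $Q(\mathbf x)$ is nondecreasing in each $x_k$, and deleting a coordinate equal to zero does not change it. Moreover, $Q(\mathbf x)/x_k$ is nonincreasing in $x_k$.*

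**Lemma 5.2.** *Let $(w_j,A_j)$ be independent pairs with $|w_j|\le1$, $A_j\in\{\pm1\}$ and $\mathbb E[A_j\mid w_j]=uw_j$. Let $\tilde u$ be their weighted vote and $V$ its strength. For $0\le s\le2$, each of the events $\{\tilde u-u\ge s\}$ and $\{\tilde u-u\le-s\}$ has probability at most $e^{-Vs^2/4}$.*

*Proof.* We have $e^z\le1+z+z^2$ for $|z|\le1$. So for $|\theta|\le1$,
$$\mathbb E\,e^{\theta w_jA_j}\le\exp\big((\theta u+\theta^2)\,\mathbb E[w_j^2]\big).$$
Multiply over $j$ and apply Markov's inequality with $\theta=\pm s/2$. ∎

All parameters other than $m$ are now fixed.

**Pool.** Step 1 costs $o(m)$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ it finds every pool parameter exactly and there are enough controls. The algorithm always uses $O(m)$ answers. We may therefore analyze it as if the controls were exactly known, at a cost of $o(1)$ in the error and in $\Gamma/m$.

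**Pilot.** Each pilot worker has $\mathbb E[w^2]=Q^*$. Lemma 5.2 with $s=\Delta/2$ gives
$$\mathbb P[\hat u_i\ne u_i\mid u_i]\le\eta.\tag{4}$$
Different tasks have different pilot workers, so the pairs $(u_i,\hat u_i)$ are i.i.d. In particular, the class sizes lie in the required range with probability $1-o(1)$. By (2), the pilot costs at most $Cr\log r/Q^*\le CHr\log r$ per task.

Let $\bar u_i=\mathbb E[u_i\mid\hat u_i]$. By (4), each value of $\hat u_i$ has probability at least $\delta_{\min}/4$. Therefore
$$|\bar u_i-\hat u_i|\ \le\ 2\,\mathbb P[u_i\ne\hat u_i\mid\hat u_i]\ \le\ \frac{8\eta}{\delta_{\min}}\ \le\ \frac{|\hat u_i|}{2r},$$
and so $\bar u_i^2\ge(1-1/r)\hat u_i^2$. For any $g\le r-1$ tasks, Lemma 5.1 now gives
$$Q(\bar u_1^2,\dots,\bar u_g^2)\ \ge\ (1-1/r)^{r-1}\,Q(\hat u_1^2,\dots,\hat u_g^2)\ \ge\ e^{-1}Q(\hat u_1^2,\dots,\hat u_g^2).\tag{5}$$

**Verification.** Step 3 costs $2LHm+O(1)$.

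Call a batch *defective* if it repeats a task or shares two tasks with another batch of this step. The degrees are bounded and each random matching has $\Theta(m)$ slots. So a given batch repeats a task with probability $O(1/m)$, and two given batches share two tasks with probability $O(1/m^2)$. The expected number of tasks lying in a defective batch is thus $O(1)$, and we ignore them.

Condition on all pilot estimates and on the batches. The $u_k$ are then independent with means $\bar u_k$. For a task $i$ and a worker $j$ who answers it, the weight is
$$w_j=\mathbb E\big[v_j\ \big|\ (A_{kj},\hat u_k)_{k\in T_j\setminus i}\big].$$
Given $v_j$, the answers $A_{kj}$ in this formula are independent with means $\bar u_kv_j$. Hence $\mathbb E[w_j^2]=Q\big((\bar u_k^2)_{k\in T_j\setminus i}\big)$.

The batches containing $i$ are otherwise disjoint. So, given also $u_i$, the pairs $(w_j,A_{ij})$ satisfy the hypotheses of Lemma 5.2. If $i$ is in class $x$, then (5) and the constraint in (1) give
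$$xV\ \ge\ \frac1e\sum_{B\ni x}\Big\lfloor\frac{Ln_BB(x)}{\delta_x}\Big\rfloor\,x\,Q(B-x)\ \ge\ \frac{L-|\Lambda|}{e}\ =\ 16\log\frac1\zeta .$$
Apply Lemma 5.2 with $s=\sqrt x/2$. If $\hat u_i$ has the wrong sign, it is accepted with probability at most $\zeta$. If $\hat u_i=u_i$, it is rejected with probability at most $\zeta$.

**Fallback.** A task reaches step 4 with probability at most $\eta+\zeta\le2\eta$. The expected cost of this step per task is therefore at most
$$2\eta\cdot\frac{8r\log(1/\zeta)}{yQ^*}\ \le\ \frac{\log(1/\zeta)}{Q^*}\ \le\ H\log\frac1\zeta .$$
By Lemma 5.2 with $s=|u_i|$, the step errs with probability at most $\zeta$.

The total error is at most $2\zeta+o(1)$, which is below $\varepsilon/4$ for large $m$. The budget per task is at most
$$(32e+1)H\log(1/\zeta)+CHr\log r+o(1).$$
Since $32e+1<88$ and $\log(1/\zeta)\le\log(1/\varepsilon)+C\log r$, the theorem follows. ∎

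**Unknown crowd.** The law of a worker's answers depends on $\mathscr F$ only through its first $r$ moments, and these can be estimated consistently from $o(m)$ answers. Step 1 estimates each $\mu u_i$ in the pool. The largest absolute value estimates $\mu\sqrt{\lambda_{\max}}$, which identifies the pool parameters. The product of a worker's answers on $k$ pool tasks then has mean $\mathbb E[v^k]\prod_iu_i$.

For a fixed number of tasks, Algorithm 1 is a finite decision tree whose random choices have rational probabilities. There are countably many such trees, and the error and budget of each are polynomials in the moments. Among the first $K$ trees, take the cheapest per task whose estimated error is at most $\varepsilon/2$, and run it on disjoint groups of tasks outside the pool. If $K\to\infty$ slowly enough with $m$, this single scheme meets the bound of Theorem 2.2 for every fixed crowd.

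### 5.3 Proof of Lemma 5.1

Condition on all answers but one, and let the remaining task have level $x$ and label $+1$. Under this conditioning write $a=\mathbb E[v]$ and $b=\mathbb E[v^2]$. If $|a|=1$, then $v$ is determined and the remaining answer changes nothing. So assume $|a|<1$.

The remaining answer $A$ equals $\pm1$ with probability $(1\pm\sqrt x\,a)/2$. For bounded $\phi$, Bayes' rule gives
$$\mathbb E[\phi(v)\mid A=\pm1]=\mathbb E[\phi(v)]\pm\frac{\sqrt x\,\operatorname{Cov}(\phi(v),v)}{1\pm\sqrt x\,a}.$$
Squaring and averaging,
$$\mathbb E\big[\mathbb E[\phi(v)\mid A]^2\big]=\mathbb E[\phi(v)]^2+\frac{x\,\operatorname{Cov}(\phi(v),v)^2}{1-xa^2}.\tag{6}$$

For $\phi(v)=v$, the right side is
$$F(x)=a^2+\frac{x(b-a^2)^2}{1-xa^2}.\tag{7}$$
This is nondecreasing, and $F(0)=a^2$. Since $0\le b-a^2\le1-xa^2$,
$$xF'(x)-F(x)=\frac{x^2a^2(b-a^2)^2}{(1-xa^2)^2}-a^2\le0,$$
so $F(x)/x$ is nonincreasing. The law of the other answers does not depend on $x$, and averaging over them proves the lemma. ∎

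### 5.4 Proof of Theorem 3.1

The assignment has three parts, all chosen in advance.

1. Build the pool as in Algorithm 1.
2. Give each other task to $\lceil2V_0/\bar Q\rceil$ pilot workers. Each of them also receives an independent, uniformly random set of $r-1$ pool tasks.
3. Place the tasks outside the pool in a random configuration-model graph with worker degree $r$ and task degree $\ell=\lceil12\log(2/\varepsilon)/(y\bar Q)\rceil$. Omit fewer than $r$ tasks if divisibility requires it.

As before, we may treat the pool parameters as known. Condition on them. With probability $1-o(1)$, their empirical distribution is close enough to the prior that each pilot worker has $\mathbb E[w^2]\ge\bar Q/2$. This expectation includes the random choice of her pool tasks.

The rounded pilot votes then satisfy (4), and the pairs $(u_i,\hat u_i)$ are conditionally i.i.d. So (5) holds too. The pilot costs at most $Cr\log r/\bar Q$ per task.

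In the third part, use the weights of Section 5.2 and again ignore defective batches. This time we do not condition on the pilot estimates. Given $u_i$, the $\ell$ pairs $(w_j,A_{ij})$ are independent, because they involve disjoint sets of other tasks. By (5) and (4),
$$\mathbb E[w_j^2]\ \ge\ e^{-1}\,\mathbb E\,Q(\hat u_1^2,\dots,\hat u_{r-1}^2)\ \ge\ e^{-1}(1-\eta)^{r-1}\bar Q\ \ge\ \bar Q/3 .$$
By Lemma 5.2, the sign of the weighted vote is wrong with probability at most $e^{-\ell y\bar Q/12}\le\varepsilon/2$. Adding the three costs proves the theorem. ∎

### 5.5 Proof of Theorem 3.2

The batches of a non-adaptive scheme are independent of the task parameters. Each slot therefore holds a task of level $y$ with probability $\delta_y$, and the other levels in its batch are i.i.d. from the prior. There are at most $r-1$ of them, so Lemma 5.1 gives
$$\sum_{B\ni y}N_B\,B(y)\,Q(B-y)\ \le\ \delta_y\,\bar Q\;\Gamma/m .$$
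Combine this with (3) for $x=y$. ∎

### 5.6 Proof of Theorem 4.1

The assumption on $\varepsilon$ gives $L_\varepsilon\ge c\log(1/\varepsilon)$.

**Lower bound.** Take the spammer-hammer crowd with $\sigma^2\le2^{-r}$, and consider $g\le r-1$ tasks with label $+1$ and levels $\mathbf x$. Let
$$Z=\prod_{k\le g}\big(1+\sqrt{x_k}\,A_k\big)$$
be the likelihood ratio of a hammer to a spammer, and let $\mathbb E_0$ denote expectation over uniform answers. Then
$$Q(\mathbf x)=\mathbb E_0\Big[\frac{\sigma^4Z^2}{1-\sigma^2+\sigma^2Z}\Big].$$
Since $0\le Z\le2^{r-1}$, the denominator lies in $[3/4,\,3/2]$. Also $\mathbb E_0[Z^2]=\prod_k(1+x_k)$. Hence
$$\tfrac23\,\sigma^4\prod_k(1+x_k)\ \le\ Q(\mathbf x)\ \le\ \tfrac43\,\sigma^4\prod_k(1+x_k).\tag{8}$$
In particular, $Q^*/\bar Q\ge\chi^{r-1}/2$.

Now run only steps 1 and 4 of Algorithm 1, with $\zeta$ replaced by $\varepsilon/2$. This takes two rounds. By Lemma 5.2 its error is at most $\varepsilon/2+o(1)$, so
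$$\ell^{\rm ad}_\varepsilon\ \le\ r\Big\lceil\frac{4\log(2/\varepsilon)}{yQ^*}\Big\rceil.\tag{9}$$
By Theorem 3.2, the gain is at least $cQ^*/(r\bar Q)\ge c\chi^r/r$.

**Upper bound.** We must show that no crowd is more sensitive to the levels than (8) indicates. We pass to the second posterior moment,
$$R(\mathbf x)=\mathbb E\big[\,\mathbb E[v^2\mid A_1,\dots,A_g]^2\,\big].$$
The following lemma is proved in Section 5.7.

**Lemma 5.3.** *For every crowd, $R$ is nondecreasing in each coordinate, and deleting a zero coordinate does not change it. Moreover:*

*(a) $\ \frac x2\,R(\mathbf x)\ \le\ Q(\mathbf x,x)\ \le\ Q(\mathbf x)+x\,R(\mathbf x)$;*

*(b) $\ R(\mathbf x)/\prod_k(1+x_k)$ is nonincreasing in each coordinate.*

Let $X_1,X_2,\dots$ be i.i.d. levels, and let $h\ge1$ and $s\ge0$ satisfy $h-1+s\le r-2$. By (b),
$$R\big(y^{[h-1]},\lambda_{\max}^{[s]}\big)\prod_{k\le s}\frac{1+X_k}{1+\lambda_{\max}}\ \le\ R\big(y^{[h-1]},X_1,\dots,X_s\big).$$
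The product has expectation $\chi^{-s}$. Take expectations, then use the monotonicity of $R$ and the first inequality in (a):
$$R\big(y^{[h-1]},\lambda_{\max}^{[s]}\big)\ \le\ \chi^s\;\mathbb E\,R(X_1,\dots,X_{r-2})\ \le\ \frac{2\chi^s\bar Q}{\rho^2}.$$

Let $B$ be any type with $B(y)=h\ge1$. Raise its other $|B|-h$ levels to $\lambda_{\max}$, and apply the second inequality in (a) once for each of them. Since $Q(y^{[h-1]})\le\bar Q$ and $\chi>1$, we get
$$Q(B-y)\ \le\ Q\big(y^{[h-1]}\big)+\lambda_{\max}\sum_{s=0}^{|B|-h-1}R\big(y^{[h-1]},\lambda_{\max}^{[s]}\big)\ \le\ C\,\chi^{|B|-h}\,\bar Q .$$
Also $h\chi^{-h}\le C$ and $\chi^{|B|}/|B|\le C\chi^r/r$. Therefore
$$B(y)\,Q(B-y)\ \le\ C\,|B|\,\frac{\chi^r}{r}\,\bar Q .$$
Inserting this in the constraint of (1) for $x=y$ yields, for every crowd,
$$H\ \ge\ \frac{c\,r}{\chi^r\,\bar Q}.\tag{10}$$
Theorems 2.1 and 3.1 now give the upper bound. ∎

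### 5.7 Proof of Lemma 5.3

We keep the conditioning and the notation of Section 5.3. Each claim is proved conditionally and then averaged over the other answers. The case $|a|=1$ is immediate, so assume $|a|<1$. The first sentence of the lemma follows from (6) with $\phi(v)=v^2$.

**Part (a).** Since $b\le1$, we have $0\le b-a^2\le b(1-a^2)$. So (7) gives $F(x)\le a^2+xb^2$. In the other direction,
$$F(x)\ \ge\ x\big(a^4+(b-a^2)^2\big)\ \ge\ xb^2/2 .$$

**Part (b).** Let $\gamma=\operatorname{Cov}(v^2,v)=\mathbb E[v^3]-ab$. We claim that every distribution on $[-1,1]$ satisfies
$$|\gamma|\ \le\ b\,(1-|a|).\tag{11}$$
By the symmetry $v\to-v$, it suffices to bound $\gamma$ from above. The Cauchy-Schwarz inequality with the nonnegative weight $1-v$ gives
$$(a-b)^2=\mathbb E[v(1-v)]^2\ \le\ \mathbb E[v^2(1-v)]\;\mathbb E[1-v]=\big(b-\mathbb E[v^3]\big)(1-a).$$
Hence
$$\gamma\ \le\ b(1-a)-\frac{(a-b)^2}{1-a}.$$
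For $a\ge0$, this is at most $b(1-a)$. For $a<0$, we have $(a-b)^2\ge4|a|b$ and $1-a\le2$, so $\gamma\le b(1+|a|)-2|a|b=b(1-|a|)$. This proves (11).

By (6), the conditional version of $R$ is $G(x)=b^2+x\gamma^2/(1-xa^2)$. Using (11) and $x\le1$,
$$(1+x)G'(x)-G(x)=\gamma^2\,\frac{1+x^2a^2}{(1-xa^2)^2}-b^2\ \le\ b^2\Big(\frac{1+a^2}{(1+|a|)^2}-1\Big)\ \le\ 0 .$$
So $G(x)/(1+x)$ is nonincreasing. ∎

### 5.8 Proof of Corollary 4.2

By (8), $Q^*\asymp\sigma^4(1+\lambda_{\max})^r$ and $\bar Q\asymp\sigma^4(1+\rho^2)^r$. The adaptive estimate follows from (9), (10) and Theorem 2.1. The non-adaptive estimate follows from Theorems 3.1 and 3.2.

For the last claim, every type $B\ni y$ that the scheme uses satisfies $Q(B-y)\le\frac43\sigma^4(1+y)^{r-1}$. Apply (3) with $x=y$, which remains valid when the levels are known. ∎

### 5.9 Proof of Theorem 4.3

Let $X_1,\dots,X_g\in[0,1]$ be independent, possibly deterministic, and put $s=\sum_k\mathbb E[X_k]$. Let a worker answer tasks with these levels and label $+1$, and set $f=\sum_k\sqrt{X_k}\,A_k$. Then
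$$\mathbb E[vf]=\sigma^2s,\qquad \mathbb E[f^2]\le s+\sigma^2s^2 .$$
By the Cauchy-Schwarz inequality,
$$\mathbb E\,Q(X_1,\dots,X_g)\ \ge\ \frac{\sigma^4s}{1+\sigma^2s}\ \ge\ \tfrac12\min\{\sigma^2,\ \sigma^4s\}.$$
Since also $Q\ge\mu^2$, we get $\mathbb E\,Q(X_1,\dots,X_g)\ge\kappa(s)/3$. This proves the bound on $\bar Q$.

For $H$, let $g=\lfloor r/2\rfloor$. For each level $x$, use the type with $g$ copies of $\lambda_{\max}$ and $r-g$ copies of $x$, and give it weight
$$n_B=\frac{\delta_x}{(r-g)\,x\,Q\big(\lambda_{\max}^{[g]}\big)}.$$
This is feasible for (1) by Lemma 5.1, and it costs at most $6/(\lambda\,\kappa(g\lambda_{\max}))$. Now use $g\ge(r-1)/2$ and $\kappa(s/2)\ge\kappa(s)/2$.

For the crowd on $\{\pm\sigma\}$ we have $R\equiv\sigma^4$. Lemma 5.3(a) then gives $Q(\mathbf x)\le\mu^2+\sigma^4\sum_kx_k$, and always $Q\le\sigma^2$. Hence $\bar Q\le\kappa((r-1)\rho^2)$ and $Q^*\le\kappa((r-1)\lambda_{\max})$. Together with (2), these are the reverse inequalities. ∎

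## 6 Discussion

An adaptive requester decides how many answers each task receives, and also which tasks share a batch. With long batches only the first decision matters, and it is worth the factor $\lambda/\lambda_{\min}$ of [9]. With short batches the second can be worth a factor of order $\chi^r/r$, and for small $\varepsilon$ no crowd makes it worth more.

The exponential gain requires a weak crowd. By (2) and Theorem 4.3, the gain at small $\varepsilon$ is at most $C/\sigma^2$. It also depends on the rank-one form of the model, in which the easiest tasks are the best tests of a worker. That is plausible when the aim is to detect spammers. Among workers who all make an effort, the data in [1] suggest that harder tasks separate the better from the worse.

Two questions remain open. First, our bounds match up to constants only when $\log(1/\varepsilon)$ is at least of order $r\log r$. For fixed $\varepsilon$, Theorem 4.1 determines the exponential rate but leaves a factor $r\log r$ undetermined. Second, our schemes show a few control tasks to very many workers. A requester may wish to limit this, for privacy or because workers come to recognize them, and we do not know how much of the gain survives such a limit.
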